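\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\bm{I}}
\newcommand{\A}{\bm{A}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\Hs}{\bm{H}}
\newcommand{\tH}{\tilde{\bm{H}}}
\newcommand{\s}{\bm{s}}
\newcommand{\e}{\bm{e}}
\newcommand{\param}{\bm{\theta}}
\newcommand{\dt}{\Delta t}
\newcommand{\op}{\mathcal{L}}
\newcommand{\tr}{\tilde{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\beta_{\mathrm{A}}}
\newcommand{\bB}{\beta_{\mathrm{B}}}

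\title{Sharp step size thresholds for RSAV-based optimization\\
and convergence of its Nystr\"om variant without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the step sizes for which the relaxed scalar auxiliary variable (RSAV) method converges on all $L$-smooth objectives and for all bounded sequences of positive semidefinite operators. Sagawa, Furihata, and Miyatake proved convergence for $L\dt\le(1-\eta)/\Lambda$, where $\eta\in[0,1)$ is the relaxation constant and $\Lambda\ge1$ is the ratio of the initial to the minimal shifted energy. We show that the gradients tend to zero for every starting point if and only if $L\dt\le\beta_*$. For the standard relaxation, $\beta_*=2\eta$ when $\eta\le1/2$ and $\beta_*=1/(2(1-\eta))$ when $\eta\ge1/2$. At the customary value $\eta=0.99$, the bound $0.01/\Lambda$ thus becomes $50$. If in addition $L\dt<2$, the objective decreases monotonically, and under the Polyak--\L{}ojasiewicz (PL) condition the iterates converge at a linear rate that is independent of the starting point. The constant $2$ is also sharp. For $L\dt\le4+2\eta$ we further obtain the critical value of $\Lambda$ as an explicit integral. Finally, we remove the convexity assumption from the convergence theory of the Nystr\"om-enhanced method N-RSAV, with almost sure convergence and a linear rate in expectation.
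\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f:\R^d\to\R$ be a smooth function that attains its minimum $f_*$. Many algorithms for the problem
\[
 \min_{\param\in\R^d}f(\param)
\]
discretize the gradient flow $\dot{\param}=-\nabla f(\param)$, and their stability depends on the step size $\dt$. The scalar auxiliary variable (SAV) approach~\cite{SXY} adds an unknown $r_n\approx\sqrt{f(\param_n)+C}$ whose square decreases for every $\dt$. It was brought to optimization in~\cite{LSZ}, together with a relaxation step~\cite{JZZ} governed by a constant $\eta$; the result is the RSAV method. The AEGD method~\cite{LT} is a close relative without relaxation. Sagawa, Furihata, and Miyatake~\cite{SFM} recently proposed N-RSAV, in which the linear operator $\op_n$ of the scheme is a Nystr\"om approximation of the Hessian.

The decay of $r_n$ does not imply convergence, because $r_n$ multiplies the search direction and may collapse far from any stationary point. Existing analyses prevent this by restricting $\dt$. Put
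\[
 \delta\coloneqq f_*+C>0,\qquad \Lambda\coloneqq\frac{f(\param_0)+C}{\delta}\ge1 .
\]
The main theorem of~\cite{SFM}, which builds on~\cite{ZZSL}, treats $L$-smooth $f$ and arbitrary operators $\bm0\preceq\op_n\preceq M\I$ under the condition $L\dt\le(1-\eta)/\Lambda$. For the unrelaxed scheme with $\op_n=\bm0$, the condition $L\dt<4/\Lambda$ is known to keep $r_n$ away from zero~\cite{FL,LNTY}. Larger steps are allowed in~\cite{FL} if $C$ is increased with $r_0$ held fixed, which scales down the effective step. For related schemes with momentum, the recent global results~\cite{CLXY,ZZL} take a positive lower bound on the ratio of the auxiliary variable to $\sqrt{f(\param_n)+C}$ as a hypothesis.

In this paper we estimate that ratio directly, without changing the RSAV scheme, and find the exact limits of the convergence theorem. Stationarity holds for all starting points precisely up to an explicit threshold $L\dt\le\beta_*(\eta)$. This threshold increases with $\eta$, whereas the earlier bound vanishes as $\eta\to1$. Monotonicity, convergence of the iterates, and the linear rate have a second sharp threshold at $L\dt=2$. Our estimate of the ratio needs no upper bound on $\op_n$. This allows us to treat N-RSAV on nonconvex functions, for which the Nystr\"om matrix can be arbitrarily large.

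Section~\ref{sec:prelim} recalls the schemes and the theorem of~\cite{SFM}. Section~\ref{sec:conditions} formulates the new step size conditions. Section~\ref{sec:analysis} proves convergence, first for a general operator and then for N-RSAV. Section~\ref{sec:sharp} contains the matching counterexamples, and Section~\ref{sec:conclusion} concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\s\|_{\A}^2=\s^\top\A\s$, and $\preceq$ for the Loewner order. A function is $L$-smooth if its gradient is $L$-Lipschitz. It satisfies the PL condition with constant $\mu>0$ if $\|\nabla f\|^2\ge2\mu(f-f_*)$ on $\R^d$.

\section{Preliminaries: the RSAV and N-RSAV methods}
\label{sec:prelim}

\subsection{RSAV scheme}

Fix $\eta\in[0,1)$, and let each $\op_n$ be symmetric and positive semidefinite. We abbreviate
\[
 \eps=1-\eta,\quad \A_n=\I+\dt\,\op_n,\quad g_n=\sqrt{f(\param_n)+C},\quad
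 w_n=f(\param_n)-f_*,\quad \s_n=\param_{n+1}-\param_n .
\]
Starting from $r_0=g_0$, the RSAV scheme computes
\begin{equation}\label{eq:scheme}
 x_n=\frac{\dt\,\|\nabla f(\param_n)\|_{\A_n^{-1}}^2}{2g_n^2},\qquad
 \tr_{n+1}=\frac{r_n}{1+x_n},\qquad
 \s_n=-\dt\,\frac{\tr_{n+1}}{g_n}\A_n^{-1}\nabla f(\param_n).
\end{equation}
Let $D_n=r_n-\tr_{n+1}$ and $G_n=2D_n\tr_{n+1}$. The relaxation step sets $r_{n+1}=\xi_n\tr_{n+1}+(1-\xi_n)g_{n+1}$, where $\xi_n$ is the smallest number in $[0,1]$ for which
\begin{equation}\label{eq:R}
 r_{n+1}^2\le R_n^2\coloneqq\tr_{n+1}^2+(1-\sigma)D_n^2+\eta G_n .
\end{equation}
Two values of $\sigma$ occur in the literature, and we treat both.
\begin{itemize}
\item \emph{Rule A} ($\sigma=0$) is the standard relaxation. It is the defining inequality in~\cite{LSZ} and in~\cite{SFM}.
\item \emph{Rule B} ($\sigma=1$) results from the explicit coefficients for $\xi_n$ printed in~\cite{SFM}, which omit $D_n^2$. For $\op_n=\bm0$ it is the rule of~\cite{ZZSL}.
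\end{itemize}
Since $R_n\ge\tr_{n+1}>0$, the minimality of $\xi_n$ gives the known closed form (cf.~\cite{LSZ,ZZL})
\begin{equation}\label{eq:min}
 r_{n+1}=\min\{g_{n+1},R_n\}.
\end{equation}
Hence the ratios
\[
 u_n\coloneqq\frac{g_n}{r_n},\qquad v_n\coloneqq\frac{g_n}{\tr_{n+1}}=u_n(1+x_n)
\]
satisfy $v_n\ge u_n\ge1$. Substitution in~\eqref{eq:scheme} shows that
\begin{equation}\label{eq:G}
 G_n=\frac{2x_nr_n^2}{(1+x_n)^2}
 =\frac{\dt}{v_n^2}\|\nabla f(\param_n)\|_{\A_n^{-1}}^2
 =\frac{\|\s_n\|_{\A_n}^2}{\dt},
 \qquad \nabla f(\param_n)^\top\s_n=-v_nG_n .
\end{equation}
From $r_n^2=\tr_{n+1}^2+D_n^2+G_n$ and $D_n^2=x_nG_n/2$ we also get
\begin{equation}\label{eq:R2}
 R_n^2=r_n^2-\Bigl(\eps+\frac{\sigma x_n}{2}\Bigr)G_n .
\end{equation}
In particular $r_n$ decreases to a limit $r_\infty\ge0$, and the modified dissipation law holds:
\begin{equation}\label{eq:diss}
 \eps G_n\le r_n^2-r_{n+1}^2,\qquad \eps\sum_{k\ge n}G_k\le r_n^2-r_\infty^2 .
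\end{equation}

\subsection{N-RSAV scheme}

At each step, N-RSAV~\cite{SFM} draws a set $\mathcal M\subset\{1,\dots,d\}$ of size $m$, uniformly and independently of the past. Let $\V_n$ consist of the columns of $\nabla^2f(\param_n)$ indexed by $\mathcal M$, and let $\W_n$ be the corresponding principal submatrix. Replacing the negative eigenvalues of $\W_n$ by zero gives $\hat{\W}_n$. The method uses
\[
 \op_n=\tH_n\coloneqq\V_n\hat{\W}_n^\dagger\V_n^\top .
\]
Its adaptive version AN-RSAV decides from the past iterates whether to draw a new sample or to keep $\tH_{n-1}$.

\subsection{The limitations of the existing convergence theorem}
\label{subsec:old}

Let $f$ be $L$-smooth and $\op_n\preceq M\I$. With the constant from its proof inserted, the main theorem of~\cite[Section~4]{SFM} assumes
\begin{equation}\label{eq:old}
 L\dt\le\min\bigl\{\eps\Lambda^{-1},\Lambda^{-1/2}\bigr\}=\eps/\Lambda .
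\end{equation}
It concludes that (i) $f(\param_n)$ is nonincreasing and $\nabla f(\param_n)\to\bm0$. Under the PL condition it also concludes that (ii) $\param_n$ converges to a minimizer, and that (iii) $w_{n+1}\le q_0w_n$. The gain $1-q_0$ is at most $\mu\dt\,r_\infty/r_0$. Since $r_n\le g_n\to\sqrt\delta$, this means
\begin{equation}\label{eq:oldrate}
 1-q_0\le\eps\Lambda^{-3/2}\mu/L .
\end{equation}
Both~\eqref{eq:old} and~\eqref{eq:oldrate} degenerate for distant starting points and for $\eta$ near $1$. The application to N-RSAV in~\cite{SFM} assumes moreover that $f$ is convex.

\section{Step size conditions}
\label{sec:conditions}

We measure the step size by a number $\beta>0$ such that
\begin{equation}\label{eq:H}
 f(\param_n+\s)\le f(\param_n)+\nabla f(\param_n)^\top\s+\frac{\beta}{2\dt}\|\s\|_{\A_n}^2
 \qquad\text{for all }\s\in\R^d\text{ and all }n .
\end{equation}
This is the usual majorization condition for variable metric methods; see, e.g.,~\cite{CPR}. \emph{If $f$ is $L$-smooth, then~\eqref{eq:H} always holds with $\beta=L\dt$}, because $\A_n\succeq\I$. A good Hessian approximation can make $\beta$ much smaller.

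Taking $\s=\s_n$ in~\eqref{eq:H} and using~\eqref{eq:G} gives the first inequality below. Minimizing the right-hand side of~\eqref{eq:H} over $\s$ and using $f\ge f_*$ gives the second:
\begin{equation}\label{eq:descent}
 g_{n+1}^2\le g_n^2-\Bigl(v_n-\frac\beta2\Bigr)G_n,
 \qquad x_n\le\frac{\beta w_n}{g_n^2}\le\beta .
\end{equation}

The evolution of $u_n$ is governed by the polynomials
\[
 p(u)\coloneqq\eps u^2-u+\frac\beta2,\qquad
 P(u,x)\coloneqq p(u)+xu\Bigl(\frac{\sigma u}{2}-1\Bigr).
\]
Define
\begin{equation}\label{eq:betastar}
 \beta_*\coloneqq\max\{2u-2\eps u^2:\ u\ge1,\ \sigma u\le2\}.
\end{equation}
Its values for rules A and B are
\[
 \bA=\begin{cases}2\eta,&\eta\le\frac12,\\[2pt] \dfrac1{2(1-\eta)},&\eta\ge\frac12,\end{cases}
 \qquad\qquad
 \bB=\begin{cases}\bA,&\eta\le\frac34,\\[2pt] 8\eta-4,&\eta\ge\frac34 .\end{cases}
\]
If $\beta>\bA$, then $p>0$ on $[1,\infty)$, and we set
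\begin{equation}\label{eq:J}
 \Phi(u)\coloneqq\int_1^u\frac{2t-\beta}{t\,p(t)}\,dt,\qquad
 J(\beta,\eta)\coloneqq\lim_{u\to\infty}\Phi(u)\in\R .
\end{equation}
For $\beta\le\bA$ we set $J(\beta,\eta)=+\infty$.

\begin{definition}
The number $\beta>0$ is \emph{admissible} if at least one of the following holds.
\begin{enumerate}
\item[(S1)] $\beta\le\beta_*$.
\item[(S2)] Rule A is used, $\bA<\beta\le4+2\eta$, and $\log\Lambda<J(\beta,\eta)$.
\item[(S3)] $\beta<2/\sqrt\Lambda$.
\end{enumerate}
\end{definition}

\begin{remark}
Condition (S1) involves neither $\param_0$ nor $C$. For $\eta=0.99$ it reads $\beta\le50$ under rule A and $\beta\le3.92$ under rule B. Condition (S3) is strictly weaker than~\eqref{eq:old} for every $\eta$ and $\Lambda$.

Under rule A, the whole range $\beta<4/\Lambda$ known for the unrelaxed scheme is admissible as well. For $\beta\le1$ this follows from (S3). For $\max\{1,\bA\}<\beta<4/\Lambda$, note that $p(t)-\eps t^2$ and $2t-\beta$ have opposite signs. Therefore
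\[
 J(\beta,\eta)\ge\int_1^\infty\frac{2t-\beta}{\eps t^3}\,dt=\frac{4-\beta}{2\eps}\ge\log\frac4\beta>\log\Lambda .
\]
\end{remark}

\section{Convergence analysis}
\label{sec:analysis}

\subsection{Results for RSAV with a general operator}

The key step is the following bound on the ratio $u_n$. The operators in it need not be bounded.

\begin{lemma}\label{lem:ratio}
Suppose that~\eqref{eq:H} holds with an admissible $\beta$. Then
\[
 u_n\le U,\qquad v_n\le\Gamma\coloneqq(1+\beta)U\qquad\text{for all }n,
\]
where
\[
 U=\begin{cases}
 1&\text{under (S1) if }\beta\le2\eta,\\
 \beta/\bigl(1+\sqrt{1-2\eps\beta}\bigr)&\text{under (S1) if }\beta>2\eta,\\
 \max\{u\ge1:\Phi(u)\le\log\Lambda\}&\text{under (S2)},\\
 (2-\beta)/(2-\beta\sqrt\Lambda)&\text{under (S3)}.
 \end{cases}
\]
\end{lemma}

\begin{proof}
The bound on $v_n$ follows from that on $u_n$ and $x_n\le\beta$. Each of the three steps below treats one of the conditions.

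\paragraph{Step 1: an invariant interval under (S1).}
By~\eqref{eq:betastar}, there is $u\ge1$ with $\sigma u\le2$ and $p(u)\le0$. The stated $U$ is the smallest number in $[1,\infty)$ with $p(U)\le0$. Hence $\sigma U\le2$, and $P(U,x)\le0$ for all $x\ge0$.

We have $u_0=1\le U$. Suppose that $u_n\le U$. By~\eqref{eq:G} and~\eqref{eq:descent},
\[
 \frac{g_{n+1}^2}{r_n^2}\le u_n^2-\frac{2x_n}{1+x_n}u_n+\frac{\beta x_n}{(1+x_n)^2}.
\]
For fixed $x_n$, the right-hand side is increasing in $u_n\in[1,\infty)$. Replacing $u_n$ by $U$ gives
\[
 g_{n+1}^2\le U^2r_n^2-\bigl(U(1+x_n)-\beta/2\bigr)G_n .
\]
Together with~\eqref{eq:R2}, this yields $g_{n+1}^2-U^2R_n^2\le P(U,x_n)G_n\le0$. By~\eqref{eq:min}, $u_{n+1}=\max\{1,g_{n+1}/R_n\}\le U$.

\paragraph{Step 2: a Lyapunov function under (S2).}
The function
\[
 F(u)\coloneqq\int_1^u\frac{2\eps t}{p(t)}\,dt=\Phi(u)+2\log u
\]
is an increasing bijection from $[1,\infty)$ onto $[0,\infty)$. We claim that
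\begin{equation}\label{eq:Psi}
 \Psi_n\coloneqq\log r_n^2+F(u_n)=\log g_n^2+\Phi(u_n)
\end{equation}
is nonincreasing. If $u_{n+1}=1$, then $\Psi_{n+1}=\log r_{n+1}^2\le\Psi_n$. If $G_n=0$, the state does not change. In the remaining case $r_{n+1}=R_n<r_n$.

For $\rho\in[R_n,r_n]$, define $\omega(\rho)\ge1$ by $\log\rho^2+F(\omega(\rho))=\Psi_n$, and put $\gamma(\rho)=\rho\,\omega(\rho)$. Then $\gamma(r_n)=g_n$. Differentiation gives $\rho\omega'=-p(\omega)/(\eps\omega)$, so that
\[
 \gamma'=\frac1\eps\Bigl(1-\frac{\beta}{2\omega}\Bigr)\ge-\frac{1+\eta}{\eps},
 \qquad (\gamma^2)'=\frac{2\gamma-\beta\rho}{\eps}.
\]
The inequality uses $\beta\le4+2\eta$, and it implies $\gamma(\rho)\le g_n+(1+\eta)(r_n-\rho)/\eps$. Integrating $(\gamma^2)'$ and using $r_n^2-R_n^2=\eps G_n$, we obtain
\begin{equation}\label{eq:curve}
 g_n^2-\gamma(R_n)^2\le\Bigl(\frac{2g_n+(1+\eta)(r_n-R_n)/\eps}{r_n+R_n}-\frac\beta2\Bigr)G_n .
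\end{equation}
For $\sigma=0$, \eqref{eq:R} gives $R_n\ge\tr_{n+1}+\eta D_n$, that is, $r_n-R_n\le\eps D_n$. The first fraction in~\eqref{eq:curve} is therefore at most
\[
 \frac{2g_n+(1+\eta)D_n}{2\tr_{n+1}+(1+\eta)D_n}\le\frac{g_n}{\tr_{n+1}}=v_n .
\]
Comparison with~\eqref{eq:descent} shows that $g_{n+1}\le\gamma(R_n)$. Thus $u_{n+1}\le\omega(R_n)$, and $\Psi_{n+1}\le\Psi_n$ as claimed.

It follows that $\Phi(u_n)\le\log(g_0^2/g_n^2)\le\log\Lambda$, so $u_n\le U$. The number $U$ is finite because $\Phi(u)\to J(\beta,\eta)>\log\Lambda$.

\paragraph{Step 3: a linear barrier under (S3).}
Put $b=\beta/2<1$. By~\eqref{eq:descent} and $v_nG_n=2g_nD_n$,
\[
 g_{n+1}-g_n\le\frac{g_{n+1}^2-g_n^2}{2g_n}\le-\Bigl(1-\frac b{v_n}\Bigr)D_n\le-(1-b)D_n .
\]
If $r_{n+1}=R_n\ge\tr_{n+1}$, then $g_{n+1}-(1-b)r_{n+1}\le g_n-(1-b)r_n$. If $r_{n+1}=g_{n+1}$, then $g_{n+1}-(1-b)r_{n+1}=br_{n+1}\le br_0$. By induction,
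\[
 g_n-(1-b)r_n\le br_0\le b\sqrt\Lambda\,g_n ,
\]
which is the asserted bound.
\end{proof}

\begin{remark}
For $\beta\le2\eta$ the lemma gives $r_n=g_n$ for all $n$. With $\op_n=\bm0$, RSAV is then the non-negative Gauss--Newton method~\cite{OX} applied to $f+C$. A curvature condition for exact tracking under full relaxation, the analogue of $\eta=1$, appears in~\cite{ZZL}. For $2\eta<\beta\le\beta_*$ exact tracking can fail, and the lemma shows that the ratio nevertheless stays bounded.
\end{remark}

We can now state the convergence theorem.

\begin{theorem}\label{thm:main}
Let $f$ be $L$-smooth and $\beta=L\dt$, or more generally let $f$ be differentiable and satisfy~\eqref{eq:H}. Suppose that $\beta$ is admissible and $\bm0\preceq\op_n\preceq M\I$. Let $\Gamma$ be as in Lemma~\ref{lem:ratio}.
\begin{enumerate}
\item[(i)] We have
\[
 \sum_{n=0}^\infty\|\nabla f(\param_n)\|^2\le\frac{(1+M\dt)\,\Gamma^2r_0^2}{(1-\eta)\dt}.
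\]
In particular $\nabla f(\param_n)\to\bm0$, and $\sum_nw_n<\infty$ under the PL condition. If $\beta\le2$, then $f(\param_n)$ is nonincreasing.
\item[(ii)] If the PL condition holds and $\beta\le2$, then $\param_n$ converges geometrically to a global minimizer.
\item[(iii)] If the PL condition holds and $\beta<2$, then for all $n$
\[
 f(\param_{n+1})-f_*\le q\,\bigl(f(\param_n)-f_*\bigr),\qquad
 q\coloneqq1-\frac{(2-\beta)\mu\dt}{\Gamma(1+M\dt)} .
\]
\end{enumerate}
Under (S1) we have $\Gamma\le(1+\beta)\max\{1,\beta\}$, and $q$ depends on neither $\param_0$ nor $C$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:ratio}, \eqref{eq:G}, and~\eqref{eq:diss} give
\begin{equation}\label{eq:sumA}
 \sum_{n=0}^\infty\|\nabla f(\param_n)\|_{\A_n^{-1}}^2\le\frac{\Gamma^2r_0^2}{\eps\dt}.
\end{equation}
If $\beta\le2$, then~\eqref{eq:descent} and $1\le v_n\le\Gamma$ give
\begin{equation}\label{eq:decA}
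 w_n-w_{n+1}\ge\Bigl(1-\frac\beta{2v_n}\Bigr)\frac{\dt}{v_n}\|\nabla f(\param_n)\|_{\A_n^{-1}}^2
 \ge\frac{(2-\beta)\dt}{2\Gamma}\|\nabla f(\param_n)\|_{\A_n^{-1}}^2 .
\end{equation}
Neither estimate uses the bound $M$.

\paragraph{Proof of (i).}
Combine~\eqref{eq:sumA} with $\A_n^{-1}\succeq(1+M\dt)^{-1}\I$. Monotonicity follows from~\eqref{eq:decA}.

\paragraph{Proof of (ii).}
By (i), $w_n\to0$, so $x_n\to0$ by~\eqref{eq:descent}. Since $r_\infty\ge\sqrt\delta/U>0$, the ratios $v_n$ converge to $v_\infty=\sqrt\delta/r_\infty\ge1$. The PL condition and~\eqref{eq:G} give
\[
 G_n\ge c_0w_n,\qquad c_0=\frac{2\mu\dt}{\Gamma^2(1+M\dt)}.
\]
We show that $G_n$ decays geometrically. If $v_\infty>\beta/2$, then by~\eqref{eq:descent} there is $c>0$ with $w_n-w_{n+1}\ge cG_n\ge cc_0w_n$ for all large $n$. Hence $w_n$ and $G_n\le w_n/c$ decay geometrically. Otherwise $\beta=2$ and $r_\infty^2=\delta$. By~\eqref{eq:diss}, the tails $T_n=\sum_{k\ge n}G_k$ then satisfy
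\[
 \eps T_n\le r_n^2-\delta\le w_n\le(T_n-T_{n+1})/c_0 ,
\]
so $T_n$ and $G_n\le T_n$ decay geometrically. Since $\|\s_n\|^2\le\dt\,G_n$, the iterates converge geometrically. The limit is a minimizer because $w_n\to0$.

\paragraph{Proof of (iii).}
Insert $\|\nabla f(\param_n)\|_{\A_n^{-1}}^2\ge2\mu w_n/(1+M\dt)$ into~\eqref{eq:decA}.
\end{proof}

For example, if $\eta\ge1/2$ and $M\le L$, the choice $\dt=1/L$ gives $1-q\ge\mu/(4L)$ from every starting point, in place of~\eqref{eq:oldrate}.

\subsection{Results for N-RSAV}

For convex $L$-smooth $f$ one has $\tH_n\preceq L\I$, as observed in~\cite{SFM}. Theorem~\ref{thm:main} then applies to every realization of N-RSAV and AN-RSAV with $M=L$. For an indefinite Hessian, small eigenvalues of $\W_n$ can make $\tH_n$ arbitrarily large, which is a known difficulty of the Nystr\"om method~\cite{PN}. The next lemma circumvents it by using $\tH_n$ only on the sampled coordinates.

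\begin{lemma}\label{lem:nys}
Let $f$ be $L$-smooth and twice differentiable, and let $\op_n=\tH_n$ be built from a new sample $\mathcal M$. For every $\bm z\in\R^d$,
\[
 \E_{\mathcal M}\|\bm z\|_{\A_n^{-1}}^2\ge\frac md\,\frac{\|\bm z\|^2}{1+L\dt}.
\]
\end{lemma}

\begin{proof}
Let $\bm z_{\mathcal M}\in\R^m$ be the restriction of $\bm z$ to $\mathcal M$, and let $\bm y\in\R^d$ be its extension by zero. Then $\V_n^\top\bm y=\W_n\bm z_{\mathcal M}$. Since $\W_n\hat{\W}_n^\dagger\W_n=\hat{\W}_n\preceq L\I$, we have $\|\bm y\|_{\A_n}^2\le(1+L\dt)\|\bm y\|^2$. The Cauchy--Schwarz inequality gives
\[
 \|\bm y\|^4=(\bm y^\top\bm z)^2\le(1+L\dt)\|\bm y\|^2\,\|\bm z\|_{\A_n^{-1}}^2 .
\]
Thus $\|\bm z\|_{\A_n^{-1}}^2\ge\|\bm y\|^2/(1+L\dt)$, and $\E_{\mathcal M}\|\bm y\|^2=(m/d)\|\bm z\|^2$.
\end{proof}

\begin{corollary}\label{cor:nonconvex}
Let $f$ be $L$-smooth and twice differentiable, but not necessarily convex. If $\beta=L\dt$ is admissible, then N-RSAV with any $1\le m\le d$ has the following properties.
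\begin{enumerate}
\item[(i)] Almost surely $\nabla f(\param_n)\to\bm0$, and
\[
 \E\sum_{n=0}^\infty\|\nabla f(\param_n)\|^2\le\frac dm\,\frac{(1+\beta)\Gamma^2r_0^2}{(1-\eta)\dt}.
\]
If $\beta\le2$, then $f(\param_n)$ is nonincreasing in every realization.
\item[(ii)] If the PL condition holds and $\beta<2$, then $\param_n$ converges almost surely to a global minimizer, and
\[
 \E f(\param_n)-f_*\le\Bigl(1-\frac md\,\frac{(2-\beta)\mu\dt}{\Gamma(1+\beta)}\Bigr)^n\bigl(f(\param_0)-f_*\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The estimates~\eqref{eq:sumA} and~\eqref{eq:decA} hold in every realization, with a deterministic $\Gamma$. Take expectations and apply Lemma~\ref{lem:nys} to $\bm z=\nabla f(\param_n)$, conditionally on the past. This gives both displayed bounds. In particular, the series in (i) is almost surely finite. In (ii), we have $\|\s_n\|\le\dt\|\nabla f(\param_n)\|\le\dt\sqrt{2Lw_n}$. Hence $\E\sum_n\|\s_n\|\le\dt\sum_n\sqrt{2L\,\E w_n}<\infty$, and the iterates converge almost surely. The limit is a minimizer because $\E\sum_nw_n<\infty$.
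\end{proof}

\begin{remark}
For AN-RSAV, the same argument shows that $\|\nabla f(\param_n)\|^2$ is almost surely summable over the steps at which a new sample is drawn. If there are only finitely many such steps, then $\A_n$ is eventually constant and~\eqref{eq:sumA} applies directly. In both cases $\liminf_n\|\nabla f(\param_n)\|=0$, again without convexity.
\end{remark}

The general form~\eqref{eq:H} also quantifies the acceleration that the Nystr\"om operator is designed to give. The sampling estimate in the next proof is standard; compare~\cite{Bach,Gittens}.

\begin{corollary}\label{cor:quad}
Let $f$ be quadratic with Hessian $\Hs\succeq\mu\I$, $\mu>0$. Let $\eta\ge1/2$, let $\dt>0$ be arbitrary, and put
\[
 d_{\dt}\coloneqq d\max_i\bigl[\Hs(\Hs+\dt^{-1}\I)^{-1}\bigr]_{ii}.
\]
If $\alpha\in(0,1)$ and $m\ge8(d_{\dt}+1)\log(dN/\alpha)$, then with probability at least $1-\alpha$ N-RSAV satisfies
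\[
 w_{n+1}\le\Bigl(1-\frac{\mu\dt}{2(1+\mu\dt)}\Bigr)w_n\qquad(0\le n<N).
\]
\end{corollary}

\begin{proof}
We use the following case of~\cite[Theorem~2.2]{Tropp}. If $\bm X_1,\dots,\bm X_d\succeq\bm0$ are $d\times d$ matrices with sum $\I$ and norms at most $B$, then $\sum_{i\in\mathcal M}\bm X_i\succeq\frac m{2d}\I$ except with probability at most $d\exp(-m/(8dB))$. Put $\lambda=1/\dt$, let $\e_i$ be the coordinate vectors, and take
\[
 \bm X_i=(\Hs+\lambda\I)^{-1/2}\Bigl(\Hs^{1/2}\e_i\e_i^\top\Hs^{1/2}+\frac\lambda d\I\Bigr)(\Hs+\lambda\I)^{-1/2},
 \qquad B=\frac{d_{\dt}+1}{d}.
\]
With probability at least $1-\alpha$, each of the first $N$ samples satisfies
\[
 \sum_{i\in\mathcal M}\Hs^{1/2}\e_i\e_i^\top\Hs^{1/2}\succeq\frac m{2d}(\Hs-\lambda\I).
\]
Let $\bm Q$ be the orthogonal projector onto $\{\Hs^{1/2}\e_i:i\in\mathcal M\}^\perp$. The last inequality gives $\|\bm Q\Hs\bm Q\|\le\lambda$. Since $\Hs-\tH_n=\Hs^{1/2}\bm Q\Hs^{1/2}$, we obtain $\bm0\preceq\Hs-\tH_n\preceq\lambda\I$, and hence
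\[
 \Hs\preceq\A_n/\dt\preceq\Hs+\lambda\I\preceq(1+\lambda/\mu)\Hs .
\]
So~\eqref{eq:H} holds for $n<N$ with $\beta=1\le2\eta$. Step~1 of Lemma~\ref{lem:ratio} applies to these steps, and~\eqref{eq:decA} holds for them with $\Gamma=2$. Finally, $\dt\,\|\nabla f(\param_n)\|_{\A_n^{-1}}^2\ge2w_n/(1+\lambda/\mu)$.
\end{proof}

\section{Sharpness of the thresholds}
\label{sec:sharp}

In this section $\beta=L\dt$, and every statement holds for both relaxation rules unless one is specified. All the counterexamples are convex quadratics.

\subsection{Stagnation beyond the first threshold}

\begin{theorem}\label{thm:stall}
Let $f(\param)=\frac L2\|\param\|^2$ on $\R^2$. In each of the following cases there are positive semidefinite operators $\op_n$, equal to zero for all large $n$, such that $\inf_n\|\nabla f(\param_n)\|>0$.
\begin{enumerate}
\item[(a)] $\beta>\bA$, and $C>0$ and $\param_0$ satisfy $\log\Lambda>\max\{0,J(\beta,\eta)\}$.
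\item[(b)] $\beta>\beta_*$, and $C>0$ and $\param_0$ are suitably chosen.
\end{enumerate}
\end{theorem}

\begin{proof}
Step~1 identifies states from which the scheme cannot reach the minimizer. The remaining steps steer the iteration into such a state.

\paragraph{Step 1: a trapping region.}
The function $g=\sqrt{f+C}$ is convex, and $\nabla g(\param_n)^\top\s_n=-D_n$ by~\eqref{eq:G}. Hence $g_{n+1}\ge g_n-D_n$. By~\eqref{eq:diss},
\begin{equation}\label{eq:rdrop}
 r_n-r_{n+1}\ge\frac{\eps G_n}{2r_n}=\frac{\eps D_n}{1+x_n}.
\end{equation}
With $K=(1+\beta)/\eps$, the sequence $g_n-Kr_n$ is therefore nondecreasing. It suffices to reach an index $N$ with
\begin{equation}\label{eq:trap}
 g_N-Kr_N>\sqrt C ,
\end{equation}
and to put $\op_n=\bm0$ afterwards. Then $f(\param_n)=g_n^2-C$ stays bounded away from zero.

\paragraph{Step 2: projected steps.}
For a unit vector $\e$ and $\op_n=M(\I-\e\e^\top)$, we have $\A_n^{-1}\to\e\e^\top$ as $M\to\infty$. Call a step of~\eqref{eq:scheme}--\eqref{eq:min} \emph{projected} if $\A_n^{-1}$ is replaced by $\e\e^\top$. The update is continuous in $(\param_n,r_n,\A_n^{-1},C)$ as long as $g_n,r_n>0$, and~\eqref{eq:trap} is a strict inequality. It is thus enough to reach~\eqref{eq:trap} by finitely many projected steps, and then to take $M$ large.

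In a projected step, the choice of $\e$ gives $x_n$ any prescribed value in $[0,\beta(1-C/g_n^2)]$. Moreover $\|\s_n\|^2=\dt\,G_n$, so the first inequality in~\eqref{eq:descent} is an equality. The pair $(g_n,r_n)$ then follows a closed recursion controlled by $x_n$, and~\eqref{eq:R2} gives
\begin{equation}\label{eq:exact}
 g_{n+1}^2-u_n^2R_n^2=P(u_n,x_n)G_n .
\end{equation}
Whenever the right-hand side is positive, $r_{n+1}=R_n$ and $u_{n+1}^2-u_n^2=P(u_n,x_n)G_n/R_n^2$.

\paragraph{Step 3: raising the ratio.}
Suppose that $p>0$ on $[1,\bar u]$, so that $F$ and $\Phi$ are defined slightly beyond $\bar u$. Run the recursion of Step~2 with a small constant $x_n=h$. Uniformly for $u_n\in[1,\bar u]$,
\[
 u_{n+1}^2-u_n^2=2h\,p(u_n)+O(h^2),\qquad \log r_{n+1}^2-\log r_n^2=-2\eps h+O(h^2).
\]
The first index $N$ with $u_N\ge\bar u$ is therefore $O(1/h)$. Since $dF/d(u^2)=\eps/p(u)$, the quantity $\Psi_n$ in~\eqref{eq:Psi} changes by $O(h^2)$ in each step. Consequently,
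\begin{equation}\label{eq:track}
 \log g_n^2=\log g_0^2-\Phi(u_n)+O(h)\qquad(0\le n\le N).
\end{equation}

\paragraph{Step 4: case (a).}
The derivative $\Phi'$ changes sign at most once, from negative to positive, so $\Phi\le\max\{0,J\}$. Fix $c>1$ with $\log c^2<\log\Lambda-\max\{0,J\}$. Then fix $\bar u$ with $c(1-K/\bar u)>1$. For small $h$, \eqref{eq:track} gives $g_n\ge c\sqrt C$ for $n\le N$. If also $h\le\beta(1-c^{-2})$, the value $x_n=h$ is realized by a projected step for each $n<N$. Finally, $g_N-Kr_N=g_N(1-K/u_N)>\sqrt C$.

\paragraph{Step 5: case (b).}
If $\beta>\bA$, apply (a) with a large $\param_0$. There remains the case $\sigma=1$, $\eta>3/4$, $\beta>8\eta-4$. Here $p$ is decreasing on $[1,2]$ and $p(2)>0$.

Take $\param_0\ne\bm0$ and, temporarily, $C=0$. Every $x_n\in[0,\beta]$ is then available, and Step~3 brings the ratio to $u_n\ge2$. From then on choose $x_n=\beta$. For $u\ge2$,
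\[
 \frac{P(u,\beta)}{u^2}=\eps-\frac1u+\frac\beta2\Bigl(1-\frac1u\Bigr)^2\ge\frac{p(2)}4 .
\]
Since $G_n/R_n^2\ge2\beta/(1+\beta)^2$, the identity~\eqref{eq:exact} shows that $u_n$ grows geometrically. Throughout, $g_{n+1}>r_{n+1}=R_n>0$. Eventually $u_N>K$, which is~\eqref{eq:trap} for $C=0$. By continuity, \eqref{eq:trap} persists for small $C>0$.
\end{proof}

These examples use varying operators, as Theorem~\ref{thm:main} and the theorem of~\cite{SFM} allow. For rule A and $\eta\ge1/2$, the next result shows that restricting to $\op_n=\bm0$ can enlarge the threshold by at most a factor of four.

\begin{proposition}\label{prop:zero}
If $\beta>2/(1-\eta)$, there are a strongly convex $L$-smooth quadratic $f$, a shift $C$, and a starting point for which RSAV with $\op_n=\bm0$ satisfies $\inf_nf(\param_n)>f_*$.
\end{proposition}

\begin{proof}
Fix $L'\in(2/(\eps\dt),L)$ and distinct $\lambda_1,\dots,\lambda_k\in[L',L]$, with $k$ chosen below. For $0<\mu<1/\dt$ and $C>0$, consider
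\[
 f(\bm y,\zeta)=Y+z^2,\qquad Y=\frac12\sum_{i=1}^k\lambda_iy_i^2,\qquad z=\sqrt{\mu/2}\,\zeta .
\]
Start from $Y_0=z_0=1$ with all $y_i\ne0$. Step $n$ multiplies $y_i$ by $1-\dt\lambda_i/v_n$ and $z$ by $1-\dt\mu/v_n$, and
\[
 x_n=\frac{\dt\bigl(\sum_i\lambda_i^2y_{i,n}^2+2\mu z_n^2\bigr)}{2(Y_n+z_n^2+C)} .
\]
In the variables $(\bm y,z,r)$, this recursion extends continuously to $\mu=C=0$. There $z_n\equiv1$, and the recursion is RSAV for the function $Y$ with shift $1$.

\paragraph{Step 1: in the limit system, $r_N<\eps$ for some $N$.}
Suppose that $r_n\ge\eps$ for all $n$. By~\eqref{eq:G}, \eqref{eq:diss}, $x_n\le\beta$, and $r_0^2=2$, we have $\sum_nx_n\le(1+\beta)^2/\eps^3$. Moreover,
\[
 x_n\ge\dt L'\frac{Y_n}{1+Y_n},\qquad v_n\le\frac{(1+x_n)\sqrt{1+Y_n}}{\eps}.
\]
Since $1/\eps<\dt L'/2$, there is $\bar x>0$, independent of $k$, such that $x_n\le\bar x$ implies $v_n\le\dt L'/2$. In such a step no $|y_i|$ decreases. There are at most $k_0=(1+\beta)^2/(\eps^3\bar x)$ other steps. Each of them annihilates at most one coordinate, because the $\lambda_i$ are distinct. For $k>k_0$, some $|y_i|$ therefore stays bounded away from zero. This contradicts $x_n\to0$.

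\paragraph{Step 2: stagnation for small positive $\mu$ and $C$.}
Choose $\tau>0$ with $1-(1+\tau)r_N/\eps>\tau$ in the limit system. By continuity, we can fix small $\mu,C>0$ with
\[
 z_N-(1+\tau)r_N/\eps>\tau,\qquad \mu\dt+C/\tau^2\le\tau .
\]
We have $0<z_n\le g_n$, and hence $z_n-z_{n+1}\le\mu\dt\,\tr_{n+1}=\mu\dt D_n/x_n$. Strong convexity gives $\mu\dt/x_n\le1+C/f(\param_n)\le1+C/z_n^2$. The estimate~\eqref{eq:rdrop} is valid for any objective, and it yields
\[
 z_n-z_{n+1}\le\frac{1+\mu\dt+C/z_n^2}{\eps}\,(r_n-r_{n+1}).
\]
By induction, $z_n-(1+\tau)r_n/\eps>\tau$ for all $n\ge N$. Since $z_n$ is decreasing, $f(\param_n)\ge\tau^2$ for all $n$.
\end{proof}

\subsection{Loss of monotonicity and of the linear rate beyond the second threshold}

\begin{proposition}\label{prop:two}
Let $\beta>2$, $C>0$, and $f(y,z)=\frac L2y^2$, which satisfies the PL condition with $\mu=L$.
\begin{enumerate}
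\item[(a)] If $\op_0=\bm0$ and $y_0\ne0$ is small, then $f(\param_1)>f(\param_0)$.
\item[(b)] There are a starting point with $\Lambda$ arbitrarily close to $1$ and a bounded sequence $\op_n\succeq\bm0$ such that $w_n=w_0/(n+1)^2>0$ and $\|\param_n\|\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from $y_1=(1-\beta/(1+x_0))y_0$ and $x_0=O(y_0^2)$.

For (b), fix $\bar a\in(2/\beta,1)$. Choose $b>0$ so small that all the matrices
\[
 \A_n^{-1}=\begin{pmatrix}a_n&(-1)^{n+1}b\\(-1)^{n+1}b&1/2\end{pmatrix},
 \qquad a_n\in[1/\beta,\bar a],
\]
lie between $c\I$ and $\I$ for some $c>0$. The corresponding $\op_n$ are positive semidefinite and uniformly bounded, and $x_n=\beta a_nw_n/g_n^2$.

We aim at $y_n=(-1)^n\tau/(n+1)$ with a small $\tau>0$. This requires
\[
 \frac{\beta a_n}{v_n}=h_n\coloneqq1+\frac{n+1}{n+2}\in\Bigl[\frac32,2\Bigr),
 \qquad\text{that is,}\qquad
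 a_n=\frac{h_nu_n}{\beta\,(1-h_nu_nw_n/g_n^2)} .
\]
Suppose that this choice lies in $[1/\beta,\bar a]$ at all steps $k<n$. Then $x_k\le\beta w_k/C$ and $r_{k+1}\ge\min\{\sqrt C,r_k/(1+x_k)\}$, so that
\[
 r_n\ge\sqrt C\exp\Bigl(-\frac\beta C\sum_{k<n}w_k\Bigr).
\]
Thus $u_n=1+O(\tau^2)$ and $a_n=h_n/\beta+O(\tau^2)$, uniformly in $n$. For small $\tau$ this closes the induction. Finally, $z_{n+1}-z_n=\beta b|y_n|/v_n$ with $v_n$ bounded, so $z_n\to\infty$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:stall} and Proposition~\ref{prop:two} combine to give the following characterization.

\begin{corollary}\label{cor:sharp}
Fix $\eta$ and $\beta=L\dt$. Consider all $L$-smooth objectives with a minimizer, all shifts $C>-f_*$, and all bounded sequences $\op_n\succeq\bm0$.
\begin{enumerate}
\item[(i)] The gradients tend to zero for all these data and all starting points if and only if $\beta\le\beta_*$.
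\item[(ii)] Under the PL condition, the iterates converge to a minimizer for all these data and all starting points if and only if $\beta\le\min\{2,\beta_*\}$.
\item[(iii)] Use rule A, fix $\Lambda_0>1$, and allow all starting points with $\Lambda\le\Lambda_0$. Monotone decrease, stationarity, and, under the PL condition, convergence of the iterates and a linear rate all hold if
\[
 \beta<2\quad\text{and}\quad\log\Lambda_0<J(\beta,\eta).
\]
They do not all hold if $\beta>2$ or $\log\Lambda_0>J(\beta,\eta)$.
\end{enumerate}
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

The RSAV method with general positive semidefinite operators has two sharp step size thresholds. The first, $L\dt=\beta_*(\eta)$, decides whether the auxiliary variable can collapse before a stationary point is reached. The second, $L\dt=2$, limits monotonicity, convergence of the iterates, and the linear rate. Below both, the rate under the PL condition is independent of the starting point and of the shift. For N-RSAV, the same estimates give almost sure convergence without convexity. On strongly convex quadratics, and with enough sampled columns, they also give a contraction factor that does not involve $L$.

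Some cases remain open. We have not determined the critical value of $\Lambda$ for rule B, or for rule A when $L\dt>\max\{\bA,4+2\eta\}$. For the single choice $\op_n=\bm0$, with rule A and $\eta\ge1/2$, we have located the threshold only between $1/(2(1-\eta))$ and $2/(1-\eta)$.

\end{document}
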